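# Near-Best Adaptive Triangulations of Arbitrary Images in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper addresses the problem of extracting an adapted triangulation from an array of pixel intensities. Let $f$ be an arbitrary $N\times N$ image. Let $\sigma_n(f)$ be the error in $L_2$ of its best approximation by polynomials of a fixed degree on $n$ non-overlapping triangles, whose shapes, sizes and positions are unrestricted.

We prove that for every $0<\epsilon<1$ there is a deterministic algorithm which uses $O(N^{2+\epsilon})$ real arithmetic operations and returns a piecewise polynomial $\hat f_n$ on $O(n)$ triangles obeying
$$\|f-\hat f_n\|_{L_2}\le(1+\epsilon)\,\sigma_n(f)+N^{-c\epsilon}\,\omega(f).$$
Here $\omega(f)$ is the change in $f$ caused by a shift of one pixel, and $c>0$ is absolute. The implied constants depend only on $\epsilon$ and the degree, and they are very large. No logarithmic factor is lost in the number of triangles, and no image model is assumed. The proof rests on a geometric theorem: non-crossing segments admit a cutting which tolerates perturbations of polynomially small size and still cuts the average segment a bounded number of times.

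**Keywords.** Adaptive triangulations, anisotropy, nonlinear approximation, instance optimality, cuttings, planar separators, dynamic programming.

## 1 Introduction

### 1.1 The Problem of Adapted Triangulations

Long thin triangles follow edges well. The indicator of a set with a $C^2$ boundary is approximated with squared error $O(n^{-2})$ by $n$ suitably placed triangles. Candès and Donoho [7] took this as the benchmark for curvelets, and proved that thresholding in a fixed frame reaches it up to a factor $(\log n)^3$.

They also explained, in their Section 1.2, why they regarded triangulations as a benchmark rather than a method. A near-best triangulation solves a minimization problem that might be intractable, and nobody knew how to obtain one from pixel data. Curvelets avoid the difficulty, but their guarantee concerns a particular model of images.

This article asks whether the benchmark itself can be computed. Can one find, for *every* image, a triangulation about as good as the best one, in little more time than it takes to read the pixels?

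### 1.2 Quantifying the Performance of an Algorithm

An *image* is a real function which is constant on each of the $N^2$ pixels of $[0,1]^2$ and vanishes elsewhere. All norms are $L_2(\mathbb R^2)$ norms unless indicated. Fix a degree $d\ge0$. Let $\Sigma_n$ consist of the functions $\sum_{i\le n}P_i1_{T_i}$, where the $P_i$ are polynomials of degree at most $d$ and the $T_i\subset[0,1]^2$ are triangles with disjoint interiors. Put
$$\sigma_n(f)=\inf_{g\in\Sigma_n}\|f-g\|. \tag{1.1}$$
The vertices are arbitrary real points, and the triangles need not meet edge to edge. Roughness at the pixel scale is measured by
$$\omega(f)^2=\|f-f(\cdot+e_1/N)\|^2+\|f-f(\cdot+e_2/N)\|^2 .$$
We count operations on real numbers at unit cost, including rounding, elementary functions and table look-ups.

### 1.3 Near-Best Approximation in Almost Linear Time

**Theorem 1.1** *There is an absolute constant $c>0$ with the following property. For each $d\ge0$ and $0<\epsilon<1$, there is a deterministic algorithm which, given an $N\times N$ image $f$ and $n\ge1$, performs at most $C(\epsilon,d)N^{2+\epsilon}$ operations. It returns a partition of $[0,1]^2$ into at most $C(\epsilon)\,n$ triangles and a function $\hat f_n$, a polynomial of degree at most $d$ on each of them, such that*
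$$\|f-\hat f_n\|\le(1+\epsilon)\,\sigma_n(f)+N^{-c\epsilon}\omega(f). \tag{1.2}$$

The last term is dominated by the usual bound on the error of forming the pixels. This gives a companion statement about the underlying scene. Write $\omega(F;t)=\sup_{|u|\le t}\|F-F(\cdot+u)\|$.

**Corollary 1.2** *Let $F\in L_2$ be supported in $[0,1]^2$, and let $f$ be the image of its pixel averages. Then*
$$\|F-\hat f_n\|\le(1+\epsilon)\,\sigma_n(F)+C\,\omega(F;1/N).$$

### 1.4 Significance

For the indicator of a set with a $C^2$ boundary, Corollary 1.2 gives a squared error $O(n^{-2}+N^{-1})$. This is the benchmark rate, with no logarithm, down to the pixel limit.

The same algorithm handles corners, junctions, textures and smooth anisotropic variation. Whatever approximation by non-overlapping triangles achieves for a given scene, the algorithm achieves with a bounded multiple of the triangles, up to that limit. In this sense, ideal adaptation to geometry has the same complexity exponent as a fast transform, up to an arbitrarily small $\epsilon$.

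### 1.5 Inspiration and Relation to Other Work

Fast near-best algorithms are known when the competitors come from one fixed refinement tree; see Donoho [12] and Binev and DeVore [5]. Greedy anisotropic schemes [10, 11] choose the geometry as well, but are not known to be near-best for every function. Mirebeau [19] discusses the open problems surrounding (1.1).

Computational geometry has studied the analogous problem for $M$ scattered data points in the maximum norm. If $n$ triangles achieve a given tolerance, Agarwal and Suri [3] achieve it with $O(n\log n)$ in time $O(M^8)$. They also show that exact minimization is NP-hard. Agarwal and Desikan [2] are faster and use $O(n^2\log^2n)$ triangles. Bandyapadhyay, Bhowmick and Varadarajan [4] obtain $O(n)$ in quasi-polynomial time. These results allow no loss in the error, so they are not special cases of ours.

Straight recursive cuts cannot by themselves give a constant factor, since $n$ disjoint segments may require $n\log n/\log\log n$ cells [21]. We know of no published method that combines a constant factor against all triangulations with almost linear time.

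Several ingredients are borrowed.

- Dynamic programming over polygons of bounded complexity is the method of Adamaszek and Wiese [1].
- Protecting objects attached to the boundary of a cell, and cutting along them, goes back to Mitchell's fences [20]; see also [15, 16]. Related partition problems are treated in the recent preprints [8, 14], from which we use no result.
- Cuttings are classical [9]. The new property needed here is their stability under perturbation.
- Our dictionary is indexed much like the ridgelet packets of [7, Section 3], and our recursive integration resembles fast Radon transforms [6, 13].

## 2 The Algorithm

Below, $C$ denotes absolute constants and $C_\epsilon$ denotes constants depending on $\epsilon$. Partitions are understood up to null sets.

We normalize $\|f\|_\infty=1$. We may assume that $N$ is large in terms of $\epsilon$ and that $n\le2N^2$, since otherwise we return the pixels, each split into two triangles.

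### 2.1 Hierarchies

Let $k$ and $b\ge2$ be the absolute constants of Theorem 4.1 below, and let $r$ be a large integer. A *grid trapezoid* is a set
$$\{(x,y):\ a\le x\le a',\ \ px+q\le y\le p'x+q'\}$$
whose six parameters are multiples of $\eta=r^{-b}$ and are bounded by $r^2$ in absolute value.

An *$r$-hierarchy* is a finite rooted tree of sets, each a union of at most $k$ grid trapezoids. The root contains $[-1,1]^2$, each internal node is partitioned by its at most $k$ children, and each leaf is a grid trapezoid.

There are only $r^{O(1)}$ possible nodes. Given a cost for each grid trapezoid, we can therefore find a hierarchy of least total leaf cost in $r^{O(1)}$ operations. We treat the possible nodes by increasing area and try every division into children. All exponents written $O(1)$ are absolute.

### 2.2 A Dictionary of Tiles

Let $\kappa$ be a small absolute multiple of $\epsilon$, and put
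$$r=\lceil N^\kappa\rceil,\qquad I=\lceil6/\kappa\rceil,\qquad\rho=\frac1{rN},\qquad\delta_i=\eta\,\theta^{i+1}\quad(0\le i\le2I).$$
Here $\theta>0$ is a small constant depending only on $\epsilon$. For a triangle $K$, let $tK$ be its dilate about the centroid, and write $K^{(i)}=(1+\delta_i)K$.

**Lemma 2.1** *There is a family of $N^2r^{O(1)}$ triangles, called tiles, with the following property. For each triangle $T\subset[-10,10]^2$ one can compute, in constant time, a tile $[T]$ and an affine map $S_T$ such that*
$$S_TT\subset[T]\subset(1+\delta_{2I})S_TT,\qquad|S_Tx-x|\le3\rho\quad(x\in2T).$$
*Moreover, $J_T=\det S_T$ is one of $1,2,4,\dots$*

The proof is in the Appendix. The map $S_T$ is the identity unless $T$ is much thinner than a pixel.

### 2.3 Subdividing a Tile

Let $T_0$ be an equilateral triangle with centroid $0$ and circumradius $1/2$. The *coordinates of $K$* are affine coordinates in which $K=T_0$. In these coordinates, put
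$$K'=(1+\delta_i/2)K,\qquad\mathcal V_i=\{v\in\delta_{i+1}\mathbb Z^2:\ \|v\|_\infty\le\delta_i/20\}.$$
A *subdivision of $K$ at level $i$* is a family $\mathcal T+v$, where $\mathcal T$ is a partition of $K'$ into triangles and $v\in\mathcal V_i$. We use two kinds of partition:

- $\mathcal T_{\rm reg}$ consists of $r^2$ congruent triangles similar to $K$.
- $\mathcal T(\mathcal H)$ is obtained from a hierarchy $\mathcal H$ by intersecting each leaf with $K'$ and cutting the result, by a fixed rule, into at most five triangles.

A subdivision covers $K$. For a member $T$, write $\tilde T=S_T^{-1}([T]^{(i+1)})$. Then $\tilde T\subset(1+C\delta_{i+1})T$. Hence, for small $\theta$ and in the coordinates of $K$,
$$\tilde T\subset K^{(i)},\qquad\tilde T\text{ lies within distance }C\delta_{i+1}\text{ of }T. \tag{2.1}$$

We start from a fixed triangle $K_0$ with $[0,1]^2\subset K_0\subset[-3,3]^2$. Tiles reached from it in $2I$ steps stay within $C_\epsilon(\eta+\rho)$ of $K_0$, so Lemma 2.1 always applies.

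### 2.4 The Recursion

We first compute a substitute for $\int_K(f-P)^2$. Let $c_K$ be the centroid of $K$. Put $Q_{2I}(K;P)=\int_K(f(c_K)-P)^2$ and, for $I\le i<2I$,
$$Q_i(K;P)=\operatorname*{Ave}_{v\in\mathcal V_i}\ \sum_{T\in\mathcal T_{\rm reg}+v}J_T^{-1}\,Q_{i+1}([T];P\circ S_T^{-1}). \tag{2.2}$$
These are nonnegative quadratic functions of the coefficients of $P$, and are stored as such. Write $Q=Q_I$.

Next let $\lambda\ge N^{-7}$ be a power of two, the price of a triangle. Put
$$V_I(K;\lambda)=\lambda+\min_PQ(K;P).$$
For $i<I$ and $\lambda\ge N$, put $V_i=V_I$. For $i<I$ and $\lambda<N$, put
$$V_i(K;\lambda)=\min\Big\{V_I(K;\lambda),\ \min_{v\in\mathcal V_i}\min_{\mathcal H}\sum_{T\in\mathcal T(\mathcal H)+v}J_T^{-1}V_{i+1}([T];J_T\lambda)\Big\}. \tag{2.3}$$

The inner sum is a sum of costs of leaves of $\mathcal H$, so Section 2.1 applies. The tables therefore cost $C(\epsilon,d)N^2r^{O(1)}\log N$ operations. We choose $\kappa\le1/4$ so small that this is $O(N^{2+\epsilon})$.

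Following the minimizers down from $V_0(K_0;\lambda)$ gives a tree of triangles of depth at most $I$. Each leaf carries a tile $K$, a polynomial $P$, and the composition $S$ of the maps $S_T$ above it. If there are $L$ leaves, then
$$V_0(K_0;\lambda)=\lambda L+R,\qquad R=\sum_{\rm leaves}(\det S)^{-1}Q(K;P). \tag{2.4}$$
Both $L$ and $R$ are carried along with the tables.

Pull the triangles back to the original plane. Intersect each leaf with all its ancestors and with $[0,1]^2$. This partitions the square into at most $L$ convex polygons, each with at most $3I+4$ sides. We triangulate each polygon and use on it the polynomial $P\circ S$.

Finally, among the $\lambda\le N$ for which $L\le C^*_\epsilon n$, we output the one with least $R$. The constant $C^*_\epsilon$ is fixed in Section 4.3.

## 3 Why Does This Work?

This section is informal, and no proof depends on it.

### 3.1 Heuristic Argument

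A triangle has six parameters, so there are about $N^6$ triangles at pixel accuracy. Up to a small error *relative to their own shape*, however, there are only about $N^2$. This is what makes almost linear time conceivable.

Suppose that every tile can be subdivided so that areas drop by a factor $r=N^\kappa$, while the edges of the best triangulation are cut a bounded number of times on average. After $O(1/\kappa)$ steps, each cell either avoids the edges or has negligible area. A bounded loss, repeated a bounded number of times, is still bounded.

### 3.2 Necessary Refinements

- Good cuts run along the edges of the unknown triangulation, but our cuts have only $O(\log r)$ bits of precision. A rounded cut crosses the edges that run very close to it.
- One can enclose those edges in a thin cell, but its boundary meets other edges, and nearly parallel bundles may occur at every scale. Repeated trimming costs a factor $\log r$.

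We overcome this by never cutting an edge a second time unless the whole remainder is placed in finished cells at once. Thin *collars* accomplish this along the cuts that follow edges. All other cuts are placed at random.

## 4 Architecture of the Proof

The key estimate is the following, proved in Sections 5 and 6.

**Theorem 4.1** *There are absolute constants $k,b,C,r_0$ with the following property. Let $r\ge r_0$ and $\eta=r^{-b}$. Let $\mathcal E$ be a family of $n$ segments in $[-1,1]^2$ which meet only at common endpoints, and let $\nu$ be a finite measure on $[-1,1]^2$. Call a leaf near a set if their distance is at most $\eta$. Then there is an $r$-hierarchy such that:*

*(a) the number of leaves, plus the number of pairs consisting of a segment and a leaf near it, is at most $C(n+1)$;*

*(b) every leaf near a segment has area at most $C/r$;*

*(c) $\int\#\{\text{leaves near }z\}\,d\nu(z)\le C\,\nu([-1,1]^2)$.*

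### 4.1 Overlaps and Quadrature

**Lemma 4.2** *Let $\mu(z)$ be the number of triangles of $\mathcal T$ within distance $\eta$ of $z$, in the coordinates of $K$. Then*
$$\operatorname*{Ave}_{v\in\mathcal V_i}\#\{T\in\mathcal T+v:\ z\in\tilde T\}\le1+C\theta\,\mu(z).$$

*Proof.* By (2.1), only these $\mu(z)$ triangles can contribute. At most one contains $z-v$ in its interior. Any other contributes only if $z-v$ is within $C\delta_{i+1}$ of one of its sides. That happens for a fraction $O(\theta)$ of the vectors $v$. ∎

To account for the displacements $S_T$, let $D_t^-(x,y)$ and $D_t^+(x,y)$ be the infimum and the supremum of $|f(x')-y|$ over $|x'-x|\le t$.

**Lemma 4.3** *With $t=CI\rho$, every tile $K$ and polynomial $P$ obey*
$$\int_KD_t^-(x,P(x))^2\,dx\le Q(K;P)\le(1+C\theta)^I\int_{K^{(I)}}D_t^+(x,P(x))^2\,dx .$$

*Proof.* Unfold (2.2), choosing the vectors $v$ independently at random. Then $Q(K;P)$ is the expectation of a sum $\sum_U\int_U(f(x_U)-P)^2$. Here the $U$ are the pullbacks of the tiles at level $2I$, and the $x_U$ are the centroids of those tiles.

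The sets $U$ cover $K$ and lie in $K^{(I)}$. For $\mathcal T_{\rm reg}$ we have $\mu\le C$. By Lemma 4.2 and induction, the expected number of sets $U$ containing a given point is at most $(1+C\theta)^I$.

Each step replaces a diameter $D$ by at most $C(D/r+\rho)$, so the last tiles have diameter $O(\rho)$. Each step also displaces points by at most $3\rho$. Hence $|x-x_U|\le t$ on $U$, and both inequalities follow. ∎

### 4.2 Comparison with an Arbitrary Triangulation

Say that $g$ *has $n$ edges* on a triangle if there are $n$ segments in that triangle, meeting only at common endpoints, such that $g$ is a polynomial of degree at most $d$ on every open convex subset avoiding them. Put $t_i=t+3(I-i)\rho$.

**Proposition 4.4** *If $0\le i\le I$ and $g$ has $n$ edges on $K^{(i)}$, then*
$$V_i(K;\lambda)\le C^{I-i+1}\big(\lambda(n+1)+n\,r^{i-I}|K|\big)+(1+C\theta)^{2I-i}\int_{K^{(i)}}D_{t_i}^+(x,g(x))^2\,dx .$$

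*Proof.* We argue by downward induction on $i$. If $n=0$, take $P=g$ in Lemma 4.3. If $n\ge1$ and either $i=I$ or $\lambda\ge N$, take $P=0$, for which $Q(K;0)\le C|K|$.

In the remaining case, apply Theorem 4.1 in the coordinates of $K$, to the edges of $g$ and the measure $d\nu=D_{t_i}^+(x,g(x))^2dx$ on $K^{(i)}$. Let $\mathcal H$ be the resulting hierarchy. By (c) and Lemma 4.2, some $v\in\mathcal V_i$ satisfies
$$\sum_{T\in\mathcal T(\mathcal H)+v}\nu(\tilde T)\le(1+C\theta)\,\nu(K^{(i)}).$$

Let $n_T$ count the edges meeting $\tilde T$. By (2.1), $\tilde T$ lies within $\eta$ of the leaf from which $T$ came. Thus (a) gives $\sum_T(n_T+1)\le C(n+1)$, and (b) gives $|T|\le C|K|/r$ whenever $n_T>0$.

Apply the induction hypothesis to $[T]$, $g\circ S_T^{-1}$ and $J_T\lambda$, and change variables. Since $S_T$ displaces points by at most $3\rho$,
$$J_T^{-1}V_{i+1}([T];J_T\lambda)\le C^{I-i}\big(\lambda(n_T+1)+2n_Tr^{i+1-I}|T|\big)+(1+C\theta)^{2I-i-1}\nu(\tilde T).$$
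Summing over $T$ and using (2.3) completes the induction. ∎

### 4.3 Proof of Theorem 1.1

Write $\omega=\omega(f)$. Then $N^2\omega^2$ is the sum of the squared jumps of $f$ across all pixel sides. Summing jumps along a row and using $\|f\|_\infty=1$ gives $\omega^2\ge1/(2N^3)$.

Put $o(x)=\sup_{|x'-x|\le t_0}|f(x')-f(x)|$. This function vanishes outside strips of width $2t_0$ along the pixel sides, where it is bounded by a sum of neighboring jumps. Therefore
$$\|o\|^2\le Ct_0N\omega^2\le C_\epsilon\,\omega^2/r. \tag{4.1}$$

A function $g\in\Sigma_n$ has at most $9n$ edges, because its sides form a plane graph on at most $3n$ vertices. Also $D_{t_0}^+(x,g(x))\le|f-g|(x)+o(x)$. Choose $\theta$ so that $(1+C\theta)^{2I}\le1+\epsilon$. For large $N$ we have $C_\epsilon nr^{-I}\le\omega^2/r$. Proposition 4.4 then gives
$$V_0(K_0;\lambda)\le A_\epsilon\lambda n+E,\qquad E=(1+\epsilon)(\sigma_n(f)+\|o\|)^2+\omega^2/r,$$
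where $A_\epsilon$ depends only on $\epsilon$.

Take the power of two $\lambda$ with $\epsilon E/2<A_\epsilon\lambda n\le\epsilon E$. It lies in $[N^{-7},N]$. By (2.4), its tree has $R\le(1+\epsilon)E$ and $L\le3A_\epsilon n/\epsilon$. We set $C^*_\epsilon=3A_\epsilon/\epsilon$. The tree actually chosen then obeys the same two bounds, and the output has at most $C_\epsilon n$ triangles.

Each output polygon is mapped by its $S$ into its tile, with displacement at most $3I\rho$. The lower bound of Lemma 4.3 therefore gives
$$\int_{[0,1]^2}D_{t_0}^-(x,\hat f_n(x))^2\,dx\le R.$$
Since $|f-\hat f_n|\le D_{t_0}^-(\cdot,\hat f_n)+o$, we obtain from (4.1)
$$\|f-\hat f_n\|\le\sqrt R+\|o\|\le(1+\epsilon)\sigma_n(f)+C_\epsilon r^{-1/2}\omega .$$
For large $N$, the last term is at most $N^{-\kappa/4}\omega$. Theorem 1.1 is proved. ∎

## 5 Two Geometric Operations

We turn to Theorem 4.1. Shorten the segments very slightly so that they are pairwise disjoint. This is harmless, since we will obtain a margin much larger than $\eta$. The construction is random, and coincidences of probability zero are ignored.

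### 5.1 Cores, Stubs and Barriers

We work in the box $B=(-2,2)^2$. The *grid lines* are the vertical sides of $B$ and the vertical lines with abscissa in $\tau+r^{-1}\mathbb Z$, where $\tau$ is uniform in $[0,1/r]$. The open strips between consecutive grid lines are *columns*.

If a segment meets at least four grid lines, its *core* is the part between the second and the next-to-last. What remains of any segment consists of at most four *stubs*, each within one column.

A core has slope at most $r$ in absolute value, and we identify its line with an affine function. Suppose that two cores $s,s'$ cross the same column. Their segments continue through both adjacent columns without meeting, so $s-s'$ has constant sign on all three. Hence, for every abscissa $x$ in the column,
$$\max_{\rm column}|s-s'|\le2|s-s'|(x),\qquad\max_{[-2,2]}|s-s'|\le5r\,|s-s'|(x). \tag{5.1}$$

Starting with the sides of $B$, we draw segments called *barriers*. A new barrier is one of three kinds:

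- a *wall*, which lies on a grid line;
- a *natural* barrier, which lies on a core;
- an *artificial* barrier, which lies on a random line introduced in Section 5.3.

The components of $B$ minus the barriers are *regions*. A region is *active* or *final*, and final regions are never changed.

A *piece* is a component of the intersection of a core with an active region. It is *attached* if its closure meets the boundary of that region. Otherwise it is an entire core. We maintain three properties.

(B1) The union of the barriers is connected, and the relative interior of each barrier avoids all earlier ones.

(B2) Each endpoint of a non-vertical barrier lies on a grid line or on an earlier barrier.

(B3) Each piece has at least one end on a grid line.

By (B1), regions are simply connected polygons, possibly with slits. Sides and corners are counted along the boundary walk. A *side* is a maximal stretch of the walk along one barrier in one direction.

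A *crosscut* is an open segment in a region with both ends on its boundary. It divides the region in two, and each part has a corner of the region other than these ends. By (B2) and induction, the intersection of a region with a column has convex components.

### 5.2 Splitting

We use the following result of Lipton and Tarjan [18, Lemma 2]. Suppose that a planar graph with nonnegative vertex weights has a rooted spanning tree of radius at most two. Then one can delete the root and at most four other vertices so that each remaining component has at most $2/3$ of the total weight.

**Lemma 5.1** *Let $\Omega$ be an active region with $m$ sides. By drawing $O(m)$ walls and natural barriers, we can divide it into active regions and at most four final regions, each final region lying in a column. Every attached piece is either drawn in full or left uncut. We can arrange either one of the following:*

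*(i) each new active region has area at most $\frac23|\Omega|$;*

*(ii) each new active region has at most $\frac23m+C_0$ sides, with $C_0$ absolute.*

*Proof.* The grid lines and the attached pieces cut $\Omega$ into convex *faces*. Form a graph whose vertices are the faces, the attached pieces, and a root representing the complement of $\Omega$. Join a face to each object with which it shares a boundary segment, and join every attached piece to the root.

This graph is planar. Every face has a non-vertical edge, which lies on an attached piece or on $\partial\Omega$. So every vertex is within distance two of the root.

For (i), weight the faces by area. For (ii), assign each corner of $\Omega$ to a face at that corner, and weight the faces by the corners received. Apply the separator lemma.

Draw the selected pieces, and all attached pieces bounding a selected face. By (B3), an edge of a face which lies on a piece has an end on a grid line. A convex face has at most four such edges, so we draw at most twenty pieces. Then draw the missing parts of the vertical sides of the selected faces, and declare these faces final.

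No attached piece crosses a side of a face, so none is cut. Properties (B1)–(B3) persist. The faces in any new active region belong to one component of the graph after deletion. This proves (i), and bounds the weight in (ii).

It remains to count new sides. The drawn pieces contribute a bounded number. A vertical side of a selected face may break into many walls. But each wall is a crosscut separating that face from what lies beyond, so a given active region borders at most one of them. Thus each active region has a bounded number of new sides. Each of its corners is either an end of a new side, or an old corner whose assigned face it contains. This proves (ii). ∎

### 5.3 Collars

Put $h=r^{-3}$. Given the line $\ell$ of a core, let $F(\ell)$ be the set of all cores $s$ with $|s-\ell|\le h$ on $[-2,2]$. Choose $h'$ uniformly in $[2h,3h]$, and put
$$\Sigma=\{(x,y):\ |y-\ell(x)|<h'\}.$$
The two boundary lines of $\Sigma$ are called *artificial lines*.

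**Lemma 5.2** *Let $\Omega$ be an active region with $m$ sides, one of which lies on a core of $F=F(\ell)$. By drawing a number of barriers bounded in terms of $m$, the artificial ones lying on $\partial\Sigma$, we can divide $\Omega$ so that:*

*(i) the new final regions lie within vertical distance $21rh$ of $\ell$;*

*(ii) the new active regions together have fewer sides on cores of $F$ than $\Omega$ had;*

*(iii) every attached piece is either left uncut or leaves the active regions entirely.*

*Proof.* Let $\sigma$ be the given side.

*Step 1: a thin neighborhood.* The grid lines cut $\Omega\cap\Sigma$ into convex *bricks*. Call a brick *supported* if its closure meets a core of $F$ inside its open column. The bricks along $\sigma$ are supported, and consecutive ones are adjacent. Let $H_1$ be the connected cluster of supported bricks containing them, joined along their common vertical edges.

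A component of $\Omega\cap\Sigma$ is simply connected and has $O(m)$ corners. The set $H_1$ is separated from the rest of its component by vertical crosscuts. They cut off disjoint parts, each containing a corner. Hence $H_1$ has $O(m)$ sides.

A piece of a core of $F$ passes only through supported bricks. If it meets $H_1$, it therefore lies in $H_1$. Any core meeting $H_1$ comes within $4h$ of a core of $F$ in some column. By (5.1), it stays within $21rh$ of $\ell$.

*Step 2: pieces that pass through.* Consider the attached pieces whose cores are not in $F$. A component of the intersection of such a piece with $H_1$ is a *transit* if both its ends are on $\partial H_1$.

The transits are disjoint crosscuts of $H_1$. None ends on $\sigma$, because different cores are disjoint. Let $H$ be the component of $H_1$ minus the transits which borders $\sigma$. Each transit bounding $H$ cuts off a different corner of $H_1$, so there are $O(m)$ of them.

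Draw in full the pieces carrying these transits. Then draw the missing parts of $\partial H$, which are walls and artificial barriers. Declare the regions inside $H$ final.

*Step 3: pieces that end inside.* Let $e$ be an attached piece which was not drawn, and which meets $H$ without lying in it. Its core is not in $F$, and no transit meets $H$. So $e\cap H$ is a single interval ending at the unattached end of $e$. The rest of $e$ joins $\partial H$ to $\partial\Omega$, and is a crosscut of one of the remaining regions.

Group these crosscuts by their region and by the pair of sides they join. An end at a corner is assigned to either adjacent side. The number of groups is bounded in terms of $m$. Within a group the crosscuts are disjoint, and hence linearly ordered. Draw the first and the last, and declare final the quadrilateral between them, if they differ. All remaining regions are active.

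*Step 4: verification.* Every piece considered in Step 3 has now left the active regions. No other attached piece was cut, which gives (iii). Each quadrilateral lies in the convex hull of two segments within $21rh$ of $\ell$, which gives (i).

For (ii), note that $\sigma$ now borders only final regions, and that no part of a core of $F$ was drawn. We check that no side on a core of $F$ was subdivided. The artificial lines and the cores outside $F$ do not meet such a side. A new wall separates a supported brick from an unsupported one. It cannot end in the relative interior of such a side, since both bricks would then be supported.

Properties (B1) and (B2) hold by construction. A new piece cannot have both ends on the new artificial barriers, for it would then run inside $\Sigma$ from one to the other and would enter $H$. New pieces arise only from previously uncut cores, so (B3) persists. ∎

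**Lemma 5.3** *In any sequence of these operations, a stub crosses at most sixteen barriers.*

*Proof.* A stub can cross only artificial barriers. When it does, it enters a brick supported by some core $s$. This core runs through the whole column inside $\Sigma$, and the stub does not meet it. So the stub crosses just one of the two artificial lines, and its part on the inner side becomes final. Its active part therefore remains a single interval.

Consider the successive crossings of upper artificial lines, with supporting cores $s_1,\dots,s_m$. All these cores lie below the stub.

After the $j$th crossing, the active part of the stub lies in a convex component of a region within the column. This component is above the $j$th line, and all later bricks meeting the stub lie in it. Hence $s_{j+1}$ has a point on or above that line, where $s_{j+1}-s_j\ge h$. By (5.1), $s_{j+1}-s_j\ge h/2$ throughout the column.

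At its first crossing, the stub is at most $4h$ above $s_1$. Therefore $(m-1)h/2<4h$, so $m\le8$. Lower lines are treated in the same way. ∎

## 6 Proof of Theorem 4.1

### 6.1 The Random Partition

Put $k_0=\max(4,3C_0)$. Begin with the active region $B$. Given an active region $\Omega$ with at most $k_0$ sides, declare it final if $|\Omega|\le1/r$. Otherwise perform the following *round*.

1. List the lines of the natural sides of $\Omega$. For each listed line $\ell$ in turn, choose a fresh random $h'$. Apply Lemma 5.2 until no active region inside $\Omega$ has a side on a core of $F(\ell)$.
2. Apply Lemma 5.1(i) once to each remaining active region.
3. Apply Lemma 5.1(ii) until every active region has at most $k_0$ sides.

Step 1 terminates by Lemma 5.2(ii). Step 3 terminates because $\frac23m+C_0<m$ when $m>k_0$. The whole round draws a bounded number of barriers. The resulting regions are the *children* of $\Omega$.

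We obtain a tree of bounded degree whose nodes have a bounded number of sides. Active children have area at most $\frac23|\Omega|$, so the depth is $O(\log r)$. Hence the total number of nodes, barriers, grid lines and artificial lines is at most $r^a$, with $a$ absolute. Every final region has area $O(1/r)$.

For $z\in B$, let $\Omega(z)$ be the deepest node containing $z$. Nodes are open sets, so a point on a barrier is assigned to the node in whose round it was first covered by a barrier.

**Lemma 6.1** *The points of one segment of $\mathcal E$ give at most $C$ different nodes $\Omega(z)$.*

*Proof.* For the stubs, use Lemma 5.3. A core stays inside one node until a round in which a barrier meets it. That round leaves a bounded number of pieces, all attached. By Lemmas 5.1 and 5.2(iii), each piece stays uncut until the round in which it leaves the active regions, or until its region is declared final. Its points are then assigned to one node and its children. ∎

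### 6.2 Neighborhoods of Segments

Call the grid lines and the artificial lines *random lines*. Put
$$\eta_1=r^{-3a-7},\qquad\eta_0=\eta_1^2/20.$$

**Lemma 6.2** *Suppose that $z,z'\in B$, that $|z-z'|\le\eta_1$, and that the closed segment $[z,z']$ meets no random line. Then $\Omega(z)$ and $\Omega(z')$ are at distance at most four in the tree.*

*Proof.* Let $\Omega$ be the deepest node containing $[z,z']$. By symmetry, it suffices to show that $\Omega(z)$ is at most two generations below $\Omega$.

Suppose that $z$ lies in a non-final child $\Omega'$ of $\Omega$. Moving toward $z'$, we reach $\partial\Omega'$ at a point $p$. Since $p$ is on no random line, it lies on a natural side of $\Omega'$. Let $\ell$ be the line of that side.

Consider the moment, in the round of $\Omega'$, when Step 1 has finished with $\ell$. Suppose that $z$ is still in an active region. Then $[z,p]$ reaches the boundary of that region at a point of a natural side. The core of this side is within vertical distance $(1+r)\eta_1$ of $\ell$ there, in the same column as $p$. By (5.1) it belongs to $F(\ell)$, contrary to the stopping rule of Step 1.

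Thus $\Omega(z)$ is $\Omega'$ or a final child of $\Omega'$. ∎

**Lemma 6.3** *Let $e$ be a segment of $\mathcal E$ or a point of $[-1,1]^2$. The expected number of final regions at distance less than $\eta_0$ from $e$ is at most $C$.*

*Proof.* Call $e$ *good* if its endpoints are at distance at least $\eta_1$ from every random line, and its intersections with different random lines are at least $\eta_1$ apart.

Given the past, a new artificial line passes within $\eta_1$ of a specified point with probability $O(r\eta_1/h)$. Apply this to the endpoints of $e$ and to its earlier intersections. The two lines of one strip are much more than $\eta_1$ apart, and so are the grid lines. Including the choice of $\tau$, we find that $e$ fails to be good with probability $O(r^{2a+4}\eta_1)=O(r^{-a})$. This event contributes $O(1)$ to the expectation.

Suppose that $e$ is good. A final region at distance less than $\eta_0$ from $e$ contains a point $z$, on no random line, with $|z-z_0|<\eta_0$ for some $z_0\in e$.

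A random line which misses $e$ is at distance at least $\eta_1$ from $z_0$. One which crosses $e$ at $q$ is at distance at least $|z_0-q|\eta_1/3$ from $z_0$. So only a line with $|z_0-q|<\eta_1/4$ can pass within $\eta_0$ of $z_0$, and there is at most one such line.

If there is none, take $z'=z_0$. Otherwise take $z'\in e$ very close to $q$, on the same side of this line as $z$. In both cases Lemma 6.2 applies to $z$ and $z'$. Lemma 6.1 and the bounded degree of the tree leave only a bounded number of possibilities for $\Omega(z)$. ∎

Sum Lemma 6.3 over $\mathcal E$, and integrate it against $\nu$. By Markov's inequality, we can fix an outcome for which the two totals are at most $Cn$ and $C\nu([-1,1]^2)$, respectively.

### 6.3 Pruning and Rounding

*Pruning.* Mark the final regions at distance less than $\eta_0$ from some segment. There are at most $Cn$ of them. Keep the root, the marked regions, and the nodes having two or more children that contain marked regions. This keeps $O(n+1)$ nodes.

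A kept internal node is partitioned into its nearest kept descendants, which are boundedly many, and a *remainder*. The remainder is a union of unmarked regions, and its boundary lies on a bounded number of sides.

Cut each remainder and each marked region by vertical lines through the relevant corners. This gives a bounded number of trapezoids for each, and we take these as leaves. Every node of the new tree is a union of boundedly many trapezoids. Each trapezoid is specified by an interval of abscissae, a lower barrier and an upper barrier.

Each final region contributes to a bounded number of leaves. Hence (a), (b) and (c) hold for this tree, with nearness meaning distance less than $\eta_0$.

*Rounding.* It remains to move the trapezoids to a grid without disturbing the partitions.

The non-vertical barriers have disjoint relative interiors. For such segments, the relation "lies below, over a common interval of abscissae" has no cycles; see Guibas and Yao [17]. Number these barriers $\beta_1,\beta_2,\dots$ consistently with this relation. Put $\gamma=r^{-a-1}\eta_0$, and choose an integer $b$ with $r^{-b}\le\gamma/r^2$.

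Raise the line of $\beta_j$ by $j\gamma$. Then round its slope and intercept, and all abscissae used by the trapezoids, to the nearest multiples of $r^{-b}$.

Between two consecutive abscissae, the barriers are linearly ordered, and each trapezoid is a union of gaps between consecutive barriers. Raising separates consecutive barriers by at least $\gamma$. Rounding changes these separations by only $O(r\cdot r^{-b})$. The order is therefore preserved, and so is every partition in the tree. Empty sets are discarded.

We have obtained an $r$-hierarchy, for an absolute $k$. Each new leaf lies within $\eta_0/2$ of the old one, and $\eta=r^{-b}<\eta_0/4$. Areas increase by $O(\eta_0)$. Thus (a), (b) and (c) hold as stated, and Theorem 4.1 is proved. ∎

## 7 Discussion

Randomness entered only in proving that a good hierarchy exists. The algorithm is deterministic, and it searches all hierarchies implicitly.

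Theorem 1.1 settles a question of complexity rather than of practice. The exponents in Theorem 4.1 are large, and our bound on $C(\epsilon)$ is exponential in $1/\epsilon$. Finding a version with moderate constants is the most immediate problem.

Three further questions remain. First, the dictionary in [7] also permits overlapping triangles, whose edges may cross, and our argument does not cover these. Second, we do not know whether the term $N^{-c\epsilon}\omega(f)$ can be removed in almost linear time. Third, both geometric operations use planarity in an essential way, so they give no result for tetrahedral meshes.

## 8 Appendix

**Proof of Lemma 2.1.** By the singular value decomposition,
$$T=c+R_\alpha\operatorname{diag}(l,w)R_\beta T_0,$$
where $R_\alpha$ and $R_\beta$ are rotations. Let $S_T$ fix $c$ and stretch along the two principal axes. Use the least factors among $1,2,4,\dots$ which make both $l$ and $w$ at least $\rho$. This moves points of $2T$ by at most $3\rho$. Rename the parameters of $S_TT$ so that $l\ge w\ge\rho$.

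Let $\zeta$ be a small absolute multiple of $\delta_{2I}$. Multiply $l$ and $w$ by $1+\delta_{2I}/2$, and then round, in this order:

- $l$ and $w$ up to powers of $1+\zeta$;
- $\beta$ to a multiple of $\zeta$;
- $\alpha$ to a multiple of $\zeta w/l$;
- $c$ to the lattice $R_\alpha(\zeta l\,\mathbb Z\times\zeta w\,\mathbb Z)$.

Call the result $[T]$. In the coordinates of $S_TT$, the rounding moves the vertices by $O(\zeta)$. This gives the two inclusions.

For fixed $l$ and $w$, the number of tiles is
$$O\Big(\frac1\zeta\cdot\frac l{\zeta w}\cdot\frac1{\zeta^2lw}\Big)=O(\zeta^{-4}w^{-2}).$$
Summing over $l$ and $w$ gives $O(\zeta^{-6}\rho^{-2}\log(1/\rho))$. For large $N$ we have $\zeta\ge r^{-b-1}$, so this is $N^2r^{O(1)}$. ∎

**Proof of Corollary 1.2.** Averaging over pixels is a contraction which commutes with pixel shifts. Hence $\omega(f)\le\sqrt2\,\omega(F;1/N)$. Jensen's inequality on each pixel gives $\|F-f\|\le C\omega(F;1/N)$. Finally, $\sigma_n(f)\le\sigma_n(F)+\|F-f\|$. Insert these bounds in (1.2). ∎

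## References

[1] A. Adamaszek and A. Wiese. Approximation schemes for maximum weight independent set of rectangles. *Proc. FOCS*, 2013.

[2] P. K. Agarwal and P. K. Desikan. An efficient algorithm for terrain simplification. *Proc. SODA*, 1997.

[3] P. K. Agarwal and S. Suri. Surface approximation and geometric partitions. *SIAM J. Comput.*, 27:1016–1035, 1998.

[4] S. Bandyapadhyay, S. Bhowmick and K. Varadarajan. Approximation schemes for partitioning: convex decomposition and surface approximation. *Proc. SODA*, 2015. arXiv:1404.3776.

[5] P. Binev and R. DeVore. Fast computation in adaptive tree approximation. *Numer. Math.*, 97:193–217, 2004.

[6] M. L. Brady. A fast discrete approximation algorithm for the Radon transform. *SIAM J. Comput.*, 27:107–119, 1998.

[7] E. J. Candès and D. L. Donoho. New tight frames of curvelets and optimal representations of objects with $C^2$ singularities. Preprint, 2002. Published in *Comm. Pure Appl. Math.*, 57:219–266, 2004.

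[8] Carving segments out of the plane with branch decompositions. Preprint, arXiv:2612.50562.

[9] B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 10:229–249, 1990.

[10] A. Cohen, N. Dyn, F. Hecht and J.-M. Mirebeau. Adaptive multiresolution analysis based on anisotropic triangulations. *Math. Comp.*, 81:789–810, 2012.

[11] S. Dekel and D. Leviatan. Adaptive multivariate approximation using binary space partitions and geometric wavelets. *SIAM J. Numer. Anal.*, 43:707–732, 2005.

[12] D. L. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.*, 25:1870–1911, 1997.

[13] D. L. Donoho and X. Huo. Beamlets and multiscale image analysis. In *Multiscale and Multiresolution Methods*, Springer, 2002.

[14] G. D. da Fonseca. Approximate minimum triangle partitions. Preprint, arXiv:2611.31146.

[15] W. Gálvez, A. Khan, M. Mari, T. Mömke, M. Reddy and A. Wiese. A 3-approximation algorithm for maximum independent set of rectangles. *Proc. SODA*, 2022.

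[16] F. Grandoni, E. Husić, M. Mari and A. Tinguely. Approximating the maximum independent set of convex polygons with a bounded number of directions. arXiv:2402.07666, 2024.

[17] L. J. Guibas and F. F. Yao. On translating a set of rectangles. *Proc. STOC*, 1980.

[18] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 36:177–189, 1979.

[19] J.-M. Mirebeau. *Adaptive and Anisotropic Finite Element Approximation: Theory and Algorithms*. PhD thesis, Université Pierre et Marie Curie, 2010. arXiv:1101.1555.

[20] J. S. B. Mitchell. Approximating maximum independent set for rectangles in the plane. *Proc. FOCS*, 2021.

[21] C. D. Tóth. A note on binary plane partitions. *Discrete Comput. Geom.*, 30:3–16, 2003.
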